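\documentclass[12pt]{amsart}
\usepackage{amssymb}
\newtheorem{theo}{Theorem}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}
\newtheorem{defin}[theo]{Definition}
\newtheorem{exam}[theo]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\centerline{\LARGE\bf On the kernel of uniform spanning trees}
\vskip 1.5cm
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\centerline{\bf Abstract}
\medskip

\noindent\textit{We study the mean multiplicity of the eigenvalue $0$ in the adjacency spectrum of a uniform spanning tree of a connected simple graph on $n$ vertices. For the complete graph, Bauer and Golinelli found $(2x_*-1)n$ plus a constant plus $O(1/n)$, where $x_*=e^{-x_*}$. We show that every $d$-regular graph gives $(2x_*-1)n+O(n/d)$, and that the order $n/d$ is optimal. If $d\to\infty$ and no vertex has mean degree above $2+o(1)$ in the tree, as happens for vertex-transitive graphs, we express the term of order $n/d$ as an explicit sum over the eigenvalues of the graph. For arbitrary graphs whose minimum degree tends to infinity, we prove that $2x_*-1$ is the smallest possible limiting fraction of zero eigenvalues, and we find when it is attained.}

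\section{Introduction.}

The labeled trees on $n$ vertices are the spanning trees of the complete graph $K_n$. For a forest $F$, write $Z(F)$ for the dimension of the kernel of its adjacency matrix\footnote{This is the matrix called the incidence matrix in \cite{BG}. Our conventions are collected in Section \ref{sec:defs}.}. Bauer and Golinelli \cite{BG} expressed $Z(F)$ as an alternating sum over the subtrees of $F$. They deduced that its mean over labeled trees is
\begin{equation}\label{eq:BG}
(2x_*-1)n+\frac{x_*^2(x_*+2)}{(x_*+1)^3}+O(1/n),
\end{equation}
where $x_*=0.567143\cdots$ is the real solution of $x=e^{-x}$.

The alternating sum can be averaged over the spanning trees of any connected graph $G$, because the probability of containing a given subtree is a determinant. So one may ask how much of (\ref{eq:BG}) belongs to the complete graph. Is the first constant extremal, and what does the second one measure?

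Let $T_G$ be a uniform spanning tree of $G$ and put $\bar z(G)=\E Z(T_G)$. Let $d_v$ be the degree of $v$ in $G$, and let $1=\lambda_1>\lambda_2\geq\cdots\geq\lambda_n$ be the eigenvalues of the simple random walk on $G$. Our results are the following.

\begin{theo}\label{theo:reg}
There are absolute constants $C,\theta>0$ such that every connected simple $d$-regular graph $G$ on $n\geq2$ vertices has the following properties.

i) Uniform estimate:
$$|\bar z(G)-(2x_*-1)n|\leq Cn/d.$$

ii) Trace formula: if $\varepsilon\geq 1/d$ and every vertex has mean degree at most $2+\varepsilon$ in $T_G$, then $\bar z(G)$ differs by at most $C\varepsilon^\theta n/d$ from
$$(2x_*-1)n+\frac{2x_*^2}{(1+x_*)^2}-\frac{x_*^3}{1+x_*}\sum_{i=1}^n\frac{\lambda_i^2}{(1+x_*\lambda_i)^2}.$$
\end{theo}

\begin{cor}\label{cor}
Let $G$ run through connected simple $d$-regular graphs with $d\to\infty$. Suppose that they are vertex-transitive, or that $d(1-\lambda_2)\to\infty$. Then
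$$\bar z(G)=(2x_*-1)n+\frac{2x_*^2}{(1+x_*)^2}-\big(\kappa(G)+o(1)\big)\frac nd,$$
where $\kappa(G)=\frac dn\,\frac{x_*^3}{1+x_*}\sum_i\lambda_i^2(1+x_*\lambda_i)^{-2}$ satisfies
$$0.04739\cdots=\frac{x_*^3}{(1+x_*)^3}\leq\kappa(G)\leq\frac{x_*^3(1+x_*^2)}{(1+x_*)(1-x_*^2)^2}=0.33433\cdots.$$
The lower bound is the limit for complete graphs. The upper bound is attained by the complete bipartite graphs $K_{d,d}$.
\end{cor}

\begin{theo}\label{theo:irr}
Let $G$ be a connected simple graph with $n\geq2$ vertices and minimum degree $\delta$.

i) Lower bound: with an absolute constant $C$,
$$\bar z(G)\geq(2x_*-1)n-Cn/\sqrt\delta.$$

ii) Case of equality: along a sequence of graphs with $\delta\to\infty$, the ratio $\bar z(G)/n$ tends to $2x_*-1$ if and only if
$$\frac1n\sum_v\Big|\sum_{w\sim v}\frac1{d_w}-1\Big|\longrightarrow0.$$
\end{theo}

\begin{rem}
The constant in (\ref{eq:BG}) is what the trace formula gives when only the eigenvalue $\lambda_1=1$ is kept:
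$$\frac{2x_*^2}{(1+x_*)^2}-\frac{x_*^3}{(1+x_*)^3}=\frac{x_*^2(x_*+2)}{(x_*+1)^3}.$$
Every other nonzero eigenvalue contributes negatively. A tree has matching number $(n-Z)/2$ and independence number $(n+Z)/2$, so all three statements apply to these parameters as well. For instance, when $\delta\to\infty$, no graph gives its uniform spanning tree a larger mean matching ratio than the $1-x_*+o(1)$ of $K_n$.
\end{rem}

\begin{rem}
The leading term of (\ref{eq:BG}) goes back, for the independence number, to Meir and Moon \cite{MM}. Nachmias and Peres \cite{NP} proved that $T_G$ has the same local limit as $T_{K_n}$ when $G$ is regular, or almost regular, of large degree. The matching ratio is continuous under local convergence \cite{BLS}, so this yields Theorem \ref{theo:reg} \textit{i)} with error $o(n)$. M\'esz\'aros and Peled \cite{MP} have recently coupled $T_G$ with a random $1$-out subgraph of $G$, for any graph of large minimum degree. Their entropy argument is accurate to order $n\sqrt{\log\delta/\delta}$, which is much larger than the term computed here.

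The closest precedent for Theorem \ref{theo:irr} is the lower bound $(1/e-o(1))n$ on the number of leaves. It was proved for dense graphs by Hladk\'y, Nachmias and Tran \cite{HNT} and noted for large minimum degree in \cite{BMS}. We have not found the rate $n/d$, the trace formula or the extremal property of $2x_*-1$ in the literature. We do not claim that $\theta$, the hypothesis of the trace formula or the error $n/\sqrt\delta$ is best possible.
\end{rem}

The alternating sum of \cite{BG} becomes a divergent series when $d\to\infty$. We make it converge by keeping each vertex with a small probability $p$, and compute the trace formula there. A second expansion then allows us to continue analytically to $p=1$. Theorem \ref{theo:irr} comes from a Poisson approximation. Appendix \ref{app} contains examples.

\section{Definitions.}\label{sec:defs}

Throughout, $G$ is a finite connected simple graph with vertex set $V$ and $n=|V|\geq2$. Its transition matrix $P$ has $P_{vw}=1/d_v$ if $v\sim w$ and $P_{vw}=0$ otherwise. We put $\pi_k=\tr P^k$. Then $\pi_1=0$ and $0\leq\pi_k\leq n/\delta$ for $k\geq1$. For a $d$-regular graph, $\pi_2=n/d$. Subtrees are nonempty, and $|T|$ is the number of vertices of $T$. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite.

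\begin{defin}
For a forest $F$, put $\alpha(F)=(|F|+Z(F))/2$. This is $|F|$ minus the matching number, so deleting an edge changes it by at most $1$. The subtree formula of \cite{BG}, found earlier for the independence number by Jamison \cite{J}, reads
\begin{equation}\label{eq:sub}
\alpha(F)=\sum_{T\text{ subtree of }F}(-1)^{|T|-1}.
\end{equation}
\end{defin}

\begin{defin}
For $\mu>0$, add to $G$ a vertex $\partial$, joined to each $v$ by an edge of weight $\mu d_v$. The edges of $G$ have weight $1$. Choose a spanning tree with probability proportional to the product of its weights and delete $\partial$. The result is the \textit{killed forest} $F_\mu$. We set $F_0=T_G$.
\end{defin}

\begin{rem}\label{rem:facts}
We use three standard facts on weighted spanning trees; see Chapters 4 and 10 of \cite{LP}.

\textit{a)} (Burton and Pemantle.) The edges form a determinantal process whose kernel is the transfer current matrix. The edge $v\partial$ has probability $\mu\,((1+\mu)I-P)^{-1}_{vv}$. If $G$ is $d$-regular, the kernel of $F_\mu$ is
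$$Y(vw,v'w')=d^{-1}\big\langle 1_v-1_w,((1+\mu)I-P)^{-1}(1_{v'}-1_{w'})\big\rangle,$$
the inverse being taken on vectors of sum zero. Conditioning on the presence of some edges replaces $Y$ by a Schur complement $Y'$ with $0\preceq Y'\preceq I$. A set $B$ of further edges is then absent with probability $\det(I-Y'_B)$.

\textit{b)} (Feder and Mihail, with Strassen's theorem.) There is a coupling in which $F_\mu\subset T_G$.

\textit{c)} (Pemantle, Wilson.) The path from $v$ to $\partial$ is the loop erasure of a random walk that jumps to $\partial$ with probability $\mu/(1+\mu)$ at each step.
\end{rem}

\begin{defin}
Let $G$ be $d$-regular and $s=1/(1+\mu)$. Let $H$ be $s^2P^2(I-sP)^{-1}$ on vectors of sum zero, and $0$ on constants. Choose Euclidean vectors $(a_v)$ with Gram matrix $I+sP$ and $(b_v)$ with Gram matrix $H$, and put $\xi_v=a_v\oplus b_v$. Then $Y$ is $s/d$ times the Gram matrix of the vectors $\xi_v-\xi_w$. Set
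$$\rho(v,w)=|b_v-b_w|^2,\qquad \eta=\max_v\sum_wP_{vw}\,\rho(v,w).$$
For $0<\gamma\leq1/3$, we call $(G,\mu)$ \textit{$\gamma$-admissible} if $\mu\leq4/(\gamma^3d)$ and $\eta\leq\gamma^3$.
\end{defin}

\begin{rem}
We have $H(I-P)\preceq P^2$ and $H\preceq P^2/(1+\mu-\lambda_2)$. Since $(P^2)_{vv}=1/d$, it follows that
\begin{equation}\label{eq:rho}
\frac1n\sum_{v,w}P_{vw}\,\rho(v,w)\leq\frac2d,\qquad \rho(v,w)\leq\frac4{d(1+\mu-\lambda_2)}.
\end{equation}
In particular, $\mu=4/(\gamma^3d)$ is $\gamma$-admissible for every regular graph. For $\mu=0$, the diagonal of $Y$ gives
\begin{equation}\label{eq:deg}
\E\deg_{T_G}(v)=2-\frac2d+\sum_wP_{vw}\,\rho(v,w).
\end{equation}
\end{rem}

\begin{defin}
A \textit{pattern} is a tree $t$ with a set $U$ of its vertices. We always write $m=|t|$ and $u=|U|$. An \textit{occurrence} of the pattern is an injective homomorphism from $t$ to $F_\mu$ that preserves the degrees of the vertices of $U$. The mean number of occurrences is denoted by $nN(t,U)$.
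\end{defin}

\begin{defin}
Declare each vertex \textit{open} with probability $p$ and \textit{closed} otherwise, independently of everything else. The mean value of $\alpha$ on the subforest of $F_\mu$ induced by the open vertices is denoted by $nA(p)$.
\end{defin}

\section{Four preparatory lemmas.}

The first lemma bounds the cost of replacing the tree by a killed forest.

\begin{lem}\label{lem:kill}
For every $G$ and $\mu>0$,
$$|\E\alpha(F_\mu)-\E\alpha(T_G)|\leq2\mu n+4n/\delta.$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:kill}]
In the coupling of Remark \ref{rem:facts} \textit{b)}, the number of edges of $T_G\setminus F_\mu$ is less than the number of components of $F_\mu$. By \textit{a)}, the latter has mean $\sum_i\mu/(1+\mu-\lambda_i)$. A term with $\lambda_i\leq1/2$ is at most $2\mu$. Any other term is at most $1\leq4\lambda_i^2$.
\end{proof}

The second lemma counts patterns. What matters in \textit{i)} is that the error keeps the factor $e^{-u}$ and grows with $m$ at a rate that we can choose.

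\begin{lem}\label{lem:pat}
Fix $\gamma\in(0,1/3]$. Let $(G,\mu)$ be $\gamma$-admissible, with $d$ large in terms of $\gamma$. The following hold with constants depending only on $\gamma$.

i) If $m^2\leq d$, then
$$N(t,U)=(m-u)e^{-u}+O\big(e^{3\gamma m-u}/d\big).$$

ii) If $\mu=0$, then for every tree $t$,
$$N(t,\emptyset)=m+\frac1n\sum_{\{i,j\}}\Big(2\sum_{l=1}^k\pi_l-2k-m\pi_k\Big)+O\Big(\frac{4^m(\eta+1/d)}d\Big).$$
The sum is over pairs of distinct vertices of $t$, and $k$ is their distance in $t$.
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:pat}]
Let $\phi$ be uniform among the $nd^{m-1}$ homomorphisms from $t$ to $G$. It can be generated from any vertex or edge of $t$, whose image is uniform, by independent steps of the random walk. A step lands on a prescribed vertex with probability at most $1/d$. So a given pair of vertices has equal images with probability at most $1/d$, even conditionally on the image of an edge. Two given pairs both do so with probability at most $1/d^2$.

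For an edge $e=ij$ of $t$, write $\rho_e=\rho(\phi(i),\phi(j))$. If $B$ is a nonempty set of edges, we generate $\phi$ from one of them and get from (\ref{eq:rho})
\begin{equation}\label{eq:prod}
\E\prod_{e\in B}\rho_e\leq2\eta^{|B|-1}/d.
\end{equation}

Let $\chi$ be the indicator that $\phi$ is injective. For injective $\phi$, let $S$ be its image and put $D=(d/s)^{m-1}\Prob(\phi(t)\subset F_\mu)$. Let $q$ be the probability, given $\phi(t)\subset F_\mu$, that $F_\mu$ has no other edge at $\phi(U)$. Then
\begin{equation}\label{eq:N}
N(t,U)=s^{m-1}\E(\chi Dq).
\end{equation}
Until the last paragraph we assume $m^2\leq d$.

\smallskip
\textit{The factor $D$.} We have $D=\det(M_a+M_b)$, where $M_a$ and $M_b$ are the Gram matrices of the increments of $a\circ\phi$ and $b\circ\phi$ along the edges of $t$. Let $M_0$ be the Gram matrix of the corresponding vectors $1_i-1_j$. Its eigenvalues $\nu_l$ are the nonzero Laplacian eigenvalues of $t$, so $\det M_0=m$. In an orthonormal eigenbasis of $M_0$,
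$$\det(M_0+M_b)=m+\sum_{k\geq1}D_k,\qquad D_k=\sum_{|K|=k}\det (M_b)_K\prod_{l\notin K}\nu_l\geq0.$$
The product here is at most $\gamma^{-2k}\det(M_0+\gamma^2I)$. By the matrix-forest theorem and the inequality $\gamma r\leq e^{\gamma r}$,
$$\gamma^2\det(M_0+\gamma^2I)=\sum_B\prod_{t'}\gamma^2|t'|\leq\sum_B\gamma^{|B|+1}e^{\gamma m}\leq\gamma e^{2\gamma m},$$
where $B$ runs over sets of edges and $t'$ over the components of $t-B$.

The sum of the principal $k\times k$ minors of $M_b$ does not depend on the orthonormal basis. By Hadamard's inequality it is at most $\sum_{|B|=k}\prod_{e\in B}\rho_e$. With (\ref{eq:prod}) this gives
$$\E D_k\leq\frac2d\,\gamma^{-2k-1}e^{2\gamma m}\binom mk\eta^{k-1}.$$
As $\eta\leq\gamma^3$, we obtain
\begin{equation}\label{eq:Dk}
\sum_{k\geq1}\E D_k=O(e^{3\gamma m}/d),\qquad\sum_{k\geq2}\E D_k=O(\eta e^{3\gamma m}/d).
\end{equation}

For injective $\phi$, the submatrix $P_S$ has norm at most $m/d$. Hence
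$$(1-m/d)M_0\preceq M_a\preceq(1+m/d)M_0.$$
In an eigenbasis of $M_b$, the difference $\det(M+M_b)-\det M$ is a nonnegative combination of principal minors of $M$. Therefore
\begin{equation}\label{eq:D}
D=\det M_a+\big(1+O(m^2/d)\big)\sum_{k\geq1}D_k.
\end{equation}
Let $\Pi$ be the orthogonal projection of $\mathbb R^S$ onto vectors of sum zero. Then $\det M_a=m\det(I+s\Pi P_S\Pi)$ and $D_1=m\tr(\Pi H_S)$, so that
\begin{equation}\label{eq:first}
\begin{split}
\det M_a&=m-2s\sum_{\{i,j\}}P_{\phi(i)\phi(j)}+O(m^5/d^2),\\
D_1&=\sum_{\{i,j\}}\rho(\phi(i),\phi(j)).
\end{split}
\end{equation}
In particular,
\begin{equation}\label{eq:Dm}
\E(\chi|D-m|)=O(e^{3\gamma m}/d).
\end{equation}

\smallskip
\textit{The factor $q$.} If $u=0$ then $q=1$, so suppose $u\geq1$. Let $E_0$ be the set of edges from $\phi(U)$ to $V\setminus S$, and let $w_e$ be the outer end of $e\in E_0$. We have $u(d-m)\leq|E_0|\leq ud$. A further edge inside $S$ would close a cycle, so $q=\det(I-Y')$ with $Y'$ the conditional kernel on $E_0$.

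Let a bar denote the average over $S$. Then $Y'$ is $s/d$ times the Gram matrix of the vectors $\xi_{w_e}-\bar\xi$, after projection orthogonally to all $\xi_v-\xi_{v'}$ with $v,v'\in S$. Define $Y^a$ in the same way from the vectors $a_v$. Dropping the $b$ coordinates can only decrease the distance from a vector to a span, so
$$0\preceq Y^a\preceq Y'\preceq I.$$

We compute $Y^a$ first. For $w,w'\notin S$,
$$\langle a_w-\bar a,a_{w'}-\bar a\rangle=\frac1m+1_{w=w'}+O(1/d).$$
If $y\in\mathbb R^S$ has sum zero and norm $1$, then $\sum y_va_v$ has squared norm at least $1/2$, and its scalar product with $a_w-\bar a$ is at most $2\sqrt m/d$ in absolute value. So the projection changes the scalar products above by $O(m/d^2)$, and
$$Y^a(e,f)=\frac sd\Big(\frac1m+1_{w_e=w_f}+O(1/d)\Big).$$
The first term is a matrix of rank one with eigenvalue $u/m+O(m/d)$. The rest has absolute row sums $O(m/d)$. The trace is $u+u/m+O(m^2/d)$. Thus one eigenvalue of $Y^a$ is $u/m+O(m/d)$, while the others are $O(m/d)$ and add up to $u+O(m^2/d)$. It follows that
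$$\det(I-Y^a)=e^{-u}\big(1-u/m+O(m^2/d)\big).$$

If $0\preceq M\preceq I$, the eigenvalues of the adjugate of $I-M$ lie between $0$ and $e^{1-\tr M}$. Differentiating along the segment from $Y^a$ to $Y'$ gives
$$0\leq\det(I-Y^a)-q\leq O(e^{-u})\,\tr(Y'-Y^a).$$
Omitting the projection in $Y'$, we find
$$\tr(Y'-Y^a)\leq O(m/d)+\frac1d\sum_{i\in U}\sum_{w\sim\phi(i)}|b_w-\bar b|^2.$$
Such a $w$ is joined to each vertex of $S$, through $\phi(i)$ and $\phi(t)$, by at most $m$ edges. So $|b_w-\bar b|^2\leq m(\rho(\phi(i),w)+\sum_e\rho_e)$, and by (\ref{eq:rho}) the right side of the last display has mean $O(m^3/d)$. We have shown that
$$q=O(e^{-u}),\qquad\E\big(\chi\,|q-(1-u/m)e^{-u}|\big)=O(m^3e^{-u}/d).$$
Now write $Dq=(D-m)q+mq$ in (\ref{eq:N}). Together with (\ref{eq:Dm}), $\E\chi=1-O(m^2/d)$ and $s^{m-1}=1-O(m/d)$, this proves \textit{i)}.

\smallskip
\textit{The term of order $1/d$.} Let $\mu=0$ and $U=\emptyset$. For $i,j$ at distance $k$,
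$$\Prob(\phi(i)=\phi(j))=\frac{\pi_k}n,\qquad\E P_{\phi(i)\phi(j)}=\frac{\pi_{k+1}}n,$$
$$\E\rho(\phi(i),\phi(j))=\frac2n\tr H(I-P^k)=\frac2n\sum_{l=2}^{k+1}(\pi_l-1).$$
Bonferroni's inequalities give $\E\chi=1-\sum_{\{i,j\}}\pi_k/n+O(m^4/d^2)$. Inserting $\chi$ in the two expectations above changes them by $O(m^4/d^2)$. For the second one, this follows from $\rho(\phi(i),\phi(j))\leq m\sum_e\rho_e$ and $\E((1-\chi)\rho_e)\leq2m^2/d^2$.

By (\ref{eq:N})--(\ref{eq:first}), within the stated error, $N(t,\emptyset)-m$ is therefore $1/n$ times the sum over pairs of
$$-m\pi_k-2\pi_{k+1}+2\sum_{l=2}^{k+1}(\pi_l-1).$$
Since $\pi_1=0$, this is \textit{ii)} for $m^2\leq d$.

Finally let $m^2>d$. Hadamard's inequality gives $N(t,\emptyset)\leq\E\prod_e(2+\rho_e)\leq3^m$, and the main term in \textit{ii)} is $O(m^3)$. Both are $O(4^m/d^2)$.
\end{proof}

The third lemma shows that $A(p)$ is close to a function that we control for complex $p$. Put $J=[1/24,1]$.

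\begin{lem}\label{lem:an}
There are $\gamma\in(0,1/3]$, a convex complex neighborhood $\Omega$ of $J$ and an analytic function $A_0$ on $\Omega$, all independent of the graph, with the following property. If $(G,\mu)$ is $\gamma$-admissible and $d$ is large, there is a polynomial $A_1$ such that
$$A_1=O(1/d)\ \text{ on }\Omega,\qquad A=A_0+A_1+O(1/d^2)\ \text{ on }J,$$
with absolute constants.
\end{lem}

\begin{rem}
The proof regroups the terms of (\ref{eq:sub}) by evaluating a product only until one factor vanishes. This is the usual pruning of game trees \cite{KM}.
\end{rem}

\begin{proof}[Proof of Lemma \ref{lem:an}]
Let $X_v$ be the sum of $(-1)^{|T|-1}$ over the open subtrees $T$ of $F_\mu$ that contain $v$. For an edge $vw$ of $F_\mu$, let $X_{v\setminus w}$ be the same sum restricted to subtrees that avoid $w$. Then
$$X_{v\setminus w}=1_{v\text{ open}}\prod_{v'}(1-X_{v'\setminus v}),$$
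where $v'$ runs over the neighbors of $v$ in $F_\mu$ other than $w$. We call these the children of $v$. The same formula holds for $X_v$, with all neighbors as children. So all these sums equal $0$ or $1$. A tree has one more vertex than it has edges, so by (\ref{eq:sub}) the value of $\alpha$ on the open forest is
\begin{equation}\label{eq:bethe}
\sum_vX_v+\frac12\sum_{(v,w)}X_{v\setminus w}X_{w\setminus v},
\end{equation}
the second sum being over oriented edges of $F_\mu$.

We evaluate $X$ at a vertex as follows. If the vertex is closed, return $0$. If it is open, list its children in uniformly random order, and then evaluate them in turn. As soon as one returns $1$, skip the others and return $0$. If none does, return $1$.

The \textit{transcript} $\tau$ of an evaluation is the rooted plane tree of listed vertices, the root included, each marked as open, closed or skipped. It defines a pattern whose set $U$ consists of the vertices marked open. If $i\in U$ has $k_i$ children, put
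$$c_\tau(p)=(1-p)^{\#\text{closed}}\prod_{i\in U}\frac p{k_i!}.$$
On a Galton--Watson tree with Poisson$(1)$ offspring, which is almost surely finite, the transcript equals $\tau$ with probability $c_\tau(p)e^{-u}$.

\smallskip
\textit{Transcripts are small.} We claim that, for suitable $\gamma$ and $\Omega$,
\begin{equation}\label{eq:exp}
\sup_{p\in\Omega}\ \sum_\tau|c_\tau(p)|\,e^{4\gamma m-u}<\infty.
\end{equation}
Put $\zeta=e^{4\gamma}$. Let $y_1$ and $y_0$ be the parts of the sum that come from transcripts of height less than $h$ returning $1$ and $0$. The same quantities for $h+1$ are at most
$$\Phi_1=\zeta|p|\,e^{y_0-1},\qquad\Phi_0=\zeta|1-p|+\zeta|p|\,y_1\,\frac{e^{\zeta-1}-e^{y_0-1}}{\zeta-y_0}.$$
Both are increasing in $y_0$ and $y_1$. So the sum is bounded by $y_0+y_1$ for any positive pair with $\Phi_1\leq y_1$ and $\Phi_0\leq y_0$.

Take first $\zeta=1$, $p\in J$, $y_0=1-p/2$ and $y_1=pe^{-p/2}$. Then $\Phi_1=y_1$, and
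$$\Phi_0=1-p+2p\,e^{-p/2}(1-e^{-p/2})<1-p/2$$
because $e^{-p/2}>1/2$. After a small increase of $y_1$, both inequalities are strict. They persist for nearby $\zeta$ and nearby complex $p$. Compactness of $J$ gives (\ref{eq:exp}), and we now fix $\gamma$ and $\Omega$.

\smallskip
\textit{The expansion.} A \textit{record} $\sigma$ is either a transcript returning $1$, or an ordered pair $(\tau,\tau')$ of such transcripts with an edge between the roots. In the second case put $c_\sigma=c_\tau c_{\tau'}/2$. Records define patterns, and (\ref{eq:exp}) holds for them too. Taking the mean of (\ref{eq:bethe}) gives $A(p)=\sum_\sigma c_\sigma(p)N(\sigma)$. With $L=\lfloor\sqrt d\rfloor$, define
$$A_0=\sum_\sigma c_\sigma\,(m-u)e^{-u},\qquad A_1=\sum_{\sigma:\,m\leq L}c_\sigma\big(N(\sigma)-(m-u)e^{-u}\big).$$
By (\ref{eq:exp}), the first series converges uniformly on $\Omega$, and its terms with $m>L$ add up to $O(e^{-\gamma L})$. By (\ref{eq:exp}) and Lemma \ref{lem:pat} \textit{i)}, $A_1=O(1/d)$ on $\Omega$.

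It remains to bound $\sum_{m>L}c_\sigma(p)N(\sigma)$ for $p\in J$. Start an evaluation at each vertex. Start one also at each oriented edge of $F_\mu$, where both roots are listed first and the two sides are then evaluated in turn. Interrupt an evaluation as soon as it has listed $L$ vertices. The sum to be bounded is at most $1/n$ times the mean number of interruptions.

An interrupted transcript $\tau$ has one open vertex whose list was in progress, say with $k$ children so far. We leave this vertex out of $U$, but give it the factor $p/k!$ in $c_\tau$. Vertices not yet evaluated have no factor. A random ordering of at least $k$ objects begins with a prescribed sequence of length $k$ with probability at most $1/k!$. So the mean number of interruptions with transcript $\tau$ is at most
$$nc_\tau N(\tau)=O\big(nc_\tau e^{3\gamma L-u}\big).$$
On the Galton--Watson tree, or on two independent copies in the case of an edge, the same interrupted transcript has probability at least $c_\tau e^{-u-1}$. These events are disjoint, and each forces the complete evaluation to list at least $L$ vertices. Hence $\sum_\tau c_\tau e^{-u}=O(e^{-4\gamma L})$ by (\ref{eq:exp}). The remaining sum is thus $O(e^{-\gamma L})=O(1/d^2)$.
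\end{proof}

The last lemma does not assume that $G$ is regular. Take $\mu=\delta^{-1/2}$ and let $f(v)\in V\cup\{\partial\}$ be the parent of $v$, that is, its neighbor on the path to $\partial$. From now on, $X_v$ denotes the sum of $(-1)^{|T|-1}$ over the subtrees of $F_\mu$ whose vertex closest to $\partial$ is $v$. Put
$$K_v=\sum_{w:\,f(w)=v}X_w,\qquad\Lambda_v=\sum_wP_{wv}X_w.$$
As before $X_v=\prod_{f(w)=v}(1-X_w)$, so $X_v=1_{K_v=0}$. By (\ref{eq:sub}),
\begin{equation}\label{eq:mass}
\alpha(F_\mu)=\sum_vX_v=\sum_v\Lambda_v.
\end{equation}

\begin{lem}\label{lem:stein}
For each $v$, let $h_v:[0,\infty)^V\to[-1,1]$ be $1$-Lipschitz for the supremum norm. Then, with an absolute constant,
$$\sum_v\E\big[h_v(\Lambda)\,(X_v-e^{-\Lambda_v})\big]=O(n/\sqrt\delta).$$
\end{lem}

\begin{proof}[Proof of Lemma \ref{lem:stein}]
We follow the Stein--Chen method \cite{Chen}. Put
$$g_v(k,y)=h_v(y)\int_0^1r^ke^{-ry_v}\,dr,\qquad g_\partial=0.$$
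These functions are bounded by $1$ and are $2$-Lipschitz in $y$. Integration by parts gives
$$h_v(\Lambda)(X_v-e^{-\Lambda_v})=\Lambda_v\,g_v(K_v,\Lambda)-K_v\,g_v(K_v-1,\Lambda),$$
the last term being $0$ when $K_v=0$. The sum of this over $v$ is
$$\sum_{w:\,X_w=1}\Big(\sum_vP_{wv}\,g_v(K_v,\Lambda)-g_{f(w)}(K_{f(w)}-1,\Lambda)\Big).$$

Fix $w$ and let $\ell_w$ be the length of its path to $\partial$. By Remark \ref{rem:facts} \textit{c)}, $\E\ell_w\leq2\sqrt\delta$. Denote by primes the quantities obtained when the parent of $w$ is replaced by $\partial$. Only strict ancestors of $w$ can have $X$ or $K$ changed. So $X'_w=X_w$ and $\|\Lambda'-\Lambda\|_\infty\leq\ell_w/\delta$. Also $K'_{f(w)}=K_{f(w)}-X_w$ when $f(w)\neq\partial$. With $g'_v=g_v(K'_v,\Lambda')$, the term of $w$ is therefore
$$X'_w\Big(\sum_vP_{wv}\,g'_v-g'_{f(w)}\Big)+O(\ell_w/\delta).$$

Condition on the parents of all vertices other than $w$. This determines the primed quantities. The law of $f(w)$ is then proportional to $P_{wv}$ at each $v$ that is not a descendant of $w$, and to $\mu$ at $\partial$. If $w$ has $r_w$ descendants, this law is within $\mu+r_w/\delta$ of $P_{w\,\cdot}$ in total variation. Since $\sum_wr_w\leq\sum_v\ell_v$, the total mean is
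$$O\Big(\mu n+\frac1\delta\sum_v\E\ell_v\Big)=O(n/\sqrt\delta).\qedhere$$
\end{proof}

\section{Main proofs.}

\begin{proof}[Proof of Theorem \ref{theo:reg}]
Take $\gamma$, $\Omega$ and $A_0$ from Lemma \ref{lem:an}. We may assume that $d$ is large, since bounded $d$ is covered by increasing $C$. Let $W=W(p)$ be the principal solution of $We^W=p$, so that $W(1)=x_*$. Shrink $\Omega$ so that $W$ is analytic and $|W|\leq0.6$ on it. Put
$$\Theta(p)=\frac{W^2}{(1+W)^2}-\frac{W^3}{2(1+W)}\sum_i\frac{\lambda_i^2}{(1+W\lambda_i)^2}.$$
As $\sum_i\lambda_i^2=n/d$, we have $\Theta=O(n/d)$ on $\Omega$.

\smallskip
\textit{Small $p$.} Suppose that the hypothesis of \textit{ii)} holds with $\varepsilon\leq\gamma^3/3$, and take $\mu=0$. By (\ref{eq:deg}), $\eta\leq3\varepsilon$, so $(G,0)$ is $\gamma$-admissible. Formula (\ref{eq:sub}) gives
$$A(p)=-\sum_{m\geq1}\frac{(-p)^m}{m!}\sum_tN(t,\emptyset),$$
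where $t$ runs over the $m^{m-2}$ labeled trees on $m$ vertices. We insert Lemma \ref{lem:pat} \textit{ii)}. For $0\leq p\leq1/12$ the errors add up to $O(\varepsilon/d)$, because $4e<12$.

To sum the main terms, let $R(y)=\sum_mm^{m-1}y^m/m!$ be the generating function of rooted trees. It satisfies $yR'=R/(1-R)$ and $R(-p)=-W(p)$. Trees with a marked unordered pair of vertices at distance $k$ have generating function $R^{k+1}/2$. With an extra weight $m$, this becomes $(k+1)R^{k+1}/(2(1-R))$. The generating function of the main terms is thus $R+\Sigma/n$, where
\begin{align*}
\Sigma&=\sum_{k\geq1}R^{k+1}\Big(\sum_{l=1}^k\pi_l-k-\frac{(k+1)\pi_k}{2(1-R)}\Big)\\
&=-\frac{R^2}{(1-R)^2}-\frac1{2(1-R)}\sum_{k\geq1}(k-1)\pi_kR^{k+1}\\
&=-\frac{R^2}{(1-R)^2}-\frac{R^3}{2(1-R)}\sum_i\frac{\lambda_i^2}{(1-R\lambda_i)^2}.
\end{align*}
Setting $R=-W$, we get
\begin{equation}\label{eq:small}
A=W+\Theta/n+O(\varepsilon/d)\quad\text{on }J_0=[1/24,1/12].
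\end{equation}

This applies to $K_n$ with $\varepsilon=1/d$. Letting $n\to\infty$ and comparing with Lemma \ref{lem:an} shows that $A_0=W$ on $J_0$. By analyticity, $A_0=W$ on $\Omega$.

\smallskip
\textit{Proof of i).} Let $G$ be any connected $d$-regular graph and take $\mu=4/(\gamma^3d)$, which is admissible. Lemma \ref{lem:an} at $p=1$ gives $\E\alpha(F_\mu)=x_*n+O(n/d)$. By Lemma \ref{lem:kill}, the same holds for $T_G$. Finally $Z=2\alpha-n$.

\smallskip
\textit{Proof of ii).} If $\varepsilon>\gamma^3/3$, the claim follows from \textit{i)} and $\Theta(1)=O(n/d)$. Otherwise take $\mu=0$ and consider
$$g=d\,(A_1-\Theta/n).$$
This function is analytic on $\Omega$ and bounded there by an absolute constant. By Lemma \ref{lem:an} and (\ref{eq:small}), it is $O(\varepsilon)$ on $J_0$. Let $\theta>0$ be the harmonic measure of $J_0$ seen from $1$ in $\Omega\setminus J_0$. The two-constants theorem \cite[Section 4.3]{Ran} gives
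$$|g(1)|\leq\big(\sup_{J_0}|g|\big)^\theta\big(\sup_\Omega|g|\big)^{1-\theta}=O(\varepsilon^\theta).$$
Hence $nA(1)=x_*n+\Theta(1)+O(\varepsilon^\theta n/d)$. Since $\bar z(G)=2nA(1)-n$, this is the trace formula.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In a vertex-transitive graph every vertex has mean degree $2-2/n$ in $T_G$, so we may take $\varepsilon=1/d$. In general, (\ref{eq:rho}) and (\ref{eq:deg}) allow $\varepsilon=4/(d(1-\lambda_2))$. Under either hypothesis $\varepsilon\to0$, and the expansion follows.

The lower bound on $\kappa$ comes from $0<1+x_*\lambda_i\leq1+x_*$ and $\sum\lambda_i^2=n/d$. For the upper bound, we use $0\leq\pi_k\leq n/d$ to get
\begin{align*}
\sum_i\frac{\lambda_i^2}{(1+x_*\lambda_i)^2}&=\sum_{k\geq0}(k+1)(-x_*)^k\pi_{k+2}\\
&\leq\frac nd\sum_{k\text{ even}}(k+1)x_*^k=\frac nd\,\frac{1+x_*^2}{(1-x_*^2)^2}.
\end{align*}
The eigenvalues for $K_n$ are $1$ and, $d$ times, $-1/d$. The nonzero eigenvalues for $K_{d,d}$ are $1$ and $-1$. These give the two extreme values.
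\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:irr}]
We use the notation of Lemma \ref{lem:stein}. By Lemma \ref{lem:kill}, replacing $T_G$ by $F_\mu$ changes $\E\alpha$ by $O(n/\sqrt\delta)$. The function
$$\Delta(y)=e^{-y}-x_*+x_*(y-x_*)$$
is the gap between $e^{-y}$ and its tangent at $x_*$, so it is nonnegative. Lemma \ref{lem:stein} with $h_v=1$, together with (\ref{eq:mass}), gives
\begin{equation}\label{eq:gap}
(1+x_*)\big(\E\alpha(F_\mu)-x_*n\big)=\sum_v\E\Delta(\Lambda_v)+O(n/\sqrt\delta).
\end{equation}
This proves \textit{i)}.

For \textit{ii)}, put $\beta_v=\sum_wP_{wv}$. Suppose first that $\bar z(G)/n\to2x_*-1$. For each $r>0$, strict convexity gives a constant $C_r$ such that $|y-x_*|\leq r+C_r\Delta(y)$ for all $y\geq0$. So (\ref{eq:gap}) implies $\sum_v\E|\Lambda_v-x_*|=o(n)$. Lemma \ref{lem:stein}, with suitable constant signs $h_v$, then gives $\sum_v|\E X_v-x_*|=o(n)$. By the definition of $\Lambda$, it follows that $\sum_v|\E\Lambda_v-x_*\beta_v|=o(n)$. Hence $\sum_v|\beta_v-1|=o(n)$.

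Conversely, suppose that $\sum_v|\beta_v-1|=o(n)$. Put $\psi_v=x_*-e^{-\Lambda_v}$, so that $|\psi_v|\leq1$. Lemma \ref{lem:stein} with $h_v=\sum_wP_{vw}\psi_w$ gives
$$\E\Big(\sum_w\psi_w(\Lambda_w-x_*\beta_w)+\sum_{v,w}P_{vw}\psi_v\psi_w\Big)=o(n).$$
A chord of $e^{-y}$ between $x_*$ and a point $y\geq0$ has slope at most $(1-x_*)/x_*$ in absolute value. So
$$\psi_w(\Lambda_w-x_*)\geq\frac{x_*}{1-x_*}\,\psi_w^2.$$
Also $|\sum_{v,w}P_{vw}\psi_v\psi_w|\leq\sum_w\psi_w^2(1+\beta_w)/2$. Combining these,
$$\Big(\frac{x_*}{1-x_*}-1\Big)\sum_w\E\psi_w^2\leq o(n).$$
Since $x_*>1/2$, we get $\sum_w\E|\psi_w|=o(n)$. Lemma \ref{lem:stein} with $h_v=1$ now yields $\E\alpha(F_\mu)=x_*n+o(n)$.
\end{proof}

\appendix

\section{Examples and direct counts.}\label{app}

\begin{exam}
For complete bipartite graphs the trace formula gives
$$\bar z(K_{d,d})=(2x_*-1)\,2d-0.40673\cdots+o(1),$$
whereas the constant for complete graphs is $+0.21454\cdots$.

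An exact formula is also available here. The graph $K_{d,d}$ has $\binom di\binom dj\,i^{j-1}j^{i-1}$ subtrees with $i\geq1$ vertices on one side and $j\geq1$ on the other. By the matrix-tree theorem, each lies in the uniform spanning tree with probability $d^{-i-j}(d(i+j)-ij)$. So (\ref{eq:sub}) gives
$$\bar z(K_{d,d})=2d-2\sum_{i,j\geq1}\binom di\binom dj\,\frac{i^{j-1}j^{i-1}}{(-d)^{i+j}}\,\big(d(i+j)-ij\big).$$
For $d=2,3,4,5$, the total multiplicity of $0$ over the $d^{2d-2}$ spanning trees is $0$, $18$, $2080$, $314550$. For instance, $72$ of the $81$ spanning trees of $K_{3,3}$ have a perfect matching, and the other $9$ are double stars with $Z=2$.
\end{exam}

\begin{exam}
The $d$-dimensional hypercube $Q_d$ is bipartite and has $\pi_4=O(n/d^2)$. So $\kappa(Q_d)=x_*^3/(1+x_*)+O(1/d)$, and Theorem \ref{theo:reg} gives
$$2^{-d}\,\bar z(Q_d)=2x_*-1-\frac{0.11640\cdots}d+O(d^{-1-\theta}).$$
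In particular, the order $n/d$ in Theorem \ref{theo:reg} \textit{i)} cannot be improved.
\end{exam}

\begin{thebibliography}{99}
\bibitem{BG} M. Bauer and O. Golinelli, \textit{On the kernel of tree incidence matrices}, J. Integer Seq. 3 (2000), Article 00.1.4.
\bibitem{BMS} V. Bitonti, L. Michel and A. Scott, \textit{Anticoncentration of random spanning trees in graphs with large minimum degree}, arXiv:2603.17630.
\bibitem{BLS} C. Bordenave, M. Lelarge and J. Salez, \textit{Matchings on infinite graphs}, Probab. Theory Related Fields 157 (2013).
\bibitem{Chen} L. H. Y. Chen, \textit{Poisson approximation for dependent trials}, Ann. Probab. 3 (1975).
\bibitem{HNT} J. Hladk\'y, A. Nachmias and T. Tran, \textit{The local limit of the uniform spanning tree on dense graphs}, J. Stat. Phys. 173 (2018), arXiv:1711.09788.
\bibitem{J} R. E. Jamison, \textit{Alternating Whitney sums and matchings in trees, part 1}, Discrete Math. 67 (1987).
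\bibitem{KM} D. E. Knuth and R. W. Moore, \textit{An analysis of alpha-beta pruning}, Artificial Intelligence 6 (1975).
\bibitem{LP} R. Lyons and Y. Peres, \textit{Probability on Trees and Networks}, Cambridge University Press, 2016.
\bibitem{MM} A. Meir and J. W. Moon, \textit{The expected node-independence number of random trees}, Indag. Math. 35 (1973).
\bibitem{MP} A. M\'esz\'aros and Y. Peled, \textit{Product approximations for uniform spanning trees and determinantal processes}, arXiv:2610.11554.
\bibitem{NP} A. Nachmias and Y. Peres, \textit{The local limit of uniform spanning trees}, Probab. Theory Related Fields 182 (2022), arXiv:2011.08833.
\bibitem{Ran} T. Ransford, \textit{Potential Theory in the Complex Plane}, Cambridge University Press, 1995.
\end{thebibliography}

\end{document}
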